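\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\counterwithin{table}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\U}{\mathcal{U}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\Bin}{\mathrm{Bin}}
\title{\bf Partial Overlap Exclusion for Non-Probability Samples: Minimax Theory for Linkage of Bounded Ambiguity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A non-probability sample is usually weighted with the help of a reference probability sample. Knowing which units belong to both multiplies the reference-sample component of variance by the non-participation probability $\gamma$. We determine how much of this gain survives when identifiers only narrow each link down to at most $K$ candidates. Outcomes are bounded, participation is logistic and the reference sample is a Poisson sample. Identifier errors are independent across units and of selection, and may follow any unit-specific law that is the same in both files. We propose a concave pseudo-likelihood which excludes a fraction of each reference unit, chosen from its number of candidates. For categorical covariates, a vanishing sampling fraction and no missed links, the resulting estimator is asymptotically normal and locally asymptotically minimax, with an explicit variance factor in place of $\gamma$. The worst value of this factor is $\gamma^{2^{1-K}}$ up to absolute constants, so each additional candidate takes a square root. For bounded, well-conditioned covariates and non-participation probabilities of a common order $\gamma$, we also obtain the finite-sample minimax rate when some links are missed. The lower bound there needs a small sampling fraction; a fraction of at most $\gamma$ suffices.
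\end{abstract}

\section{Introduction}\label{intro}

Administrative and commercial datasets can cover most of a population and still give biased estimates, because the units they omit differ from those they contain. The quasi-randomisation remedy is to model the probability of participation, fit the model with the help of a reference probability sample, and weight by the inverse fitted probabilities. When the dataset is large, most of the remaining error comes from the much smaller reference sample.

The size of that error depends on whether the two sources can be linked. The methods of Chen, Li and Wu (2020), labelled CLW, and of Savitsky et al.\ (2022) need no linkage. Those of Kim and Wang (2019), labelled KW, and Kim and Tam (2021) need to know which reference units are participants, as does the sample likelihood (SL) of Beaumont et al.\ (2024). Morikawa and Kim (2026) derive a semiparametric efficiency bound when membership is known and the outcome is measured in both samples.

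Ang et al.\ (2026) introduced the Overlap-Excluded (OE) pseudo-likelihood, which drops the participants from the reference sample. They showed that under Poisson sampling its variance differs from that of CLW through a single factor $\lambda_i$ in the reference-sample term. The factor is $1$ for CLW, and is the non-participation probability $\gamma_i$ for OE. For a dataset with 90\% coverage, this is equivalent to a tenfold increase in the size of a small reference sample. For unknown overlap they proposed an algorithm, OE-EM, which replaces each membership indicator by its fitted probability.

In practice, linkage often falls between these extremes. A name and a postcode may leave two or three plausible records, none of which need be the right one. The usual response is to model the identifiers or the linkage errors, following Fellegi and Sunter (1969). For coverage estimation this has been done by Ding and Fienberg (1994), Tancredi and Liseo (2011), and Ra\v{c}inskij, Smith and van der Heijden (2019). The work closest to ours is that of Dasylva, Goussanou and Nambeu (2024), who fit mixture models to the number of links per record. Johndrow, Lum and Dunson (2018) show that individual links cannot in general be recovered, and Ferman and Finamor (2026) study randomised experiments with linkage cells of bounded size. To our knowledge, none of these papers determines the best accuracy that can be guaranteed for a population mean without a model for the identifiers.

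This paper does so for a fixed finite population with logistic participation and a Poisson reference sample. We assume that a unit's identifier has the same error law in both files, and that each unit can be confused with at most $K-1$ others. There are three contributions.

First, we construct a Partially Overlap-Excluded (POE) estimator, which learns how many false candidates to expect by comparing the non-probability sample with itself. For categorical covariates, a vanishing sampling fraction and no missed links, we obtain its variance factor in closed form (Theorem \ref{thm:clt}). No other use of the two files can guarantee a smaller asymptotic error (Theorem \ref{thm:lam}).

Second, the worst-case factor lies between $\gamma^{2^{1-K}}/5$ and $2\gamma^{2^{1-K}}$ for every $K$ and $\gamma$ (Theorem \ref{thm:root}). The two factors of Ang et al.\ are therefore the ends of a sequence
\[
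\gamma,\quad \gamma^{1/2},\quad \gamma^{1/4},\quad \gamma^{1/8},\quad\ldots,\quad 1 .
\]
Confusion between pairs of units is already enough to halve the exponent.

Third, we allow general bounded covariates, coverage close to one, and a proportion $\eta$ of missed links. Under the regularity conditions of Section \ref{rates}, which include a small sampling fraction, the minimax error with a reference sample of size about $n$ is of order
\begin{equation}\label{eq:rate}
\rho=\min\Bigl[\gamma,\ \frac1{\sqrt n},\ \frac1{\sqrt n}\max\Bigl\{\gamma^{1/2^K},\,(\eta\sqrt n)^{1/(2^K-1)}\Bigr\}\Bigr]
\end{equation}
(Theorem \ref{thm:rate}).

Section \ref{setup} gives the setup. Section \ref{poe} develops the POE estimator and compares it with the alternatives. Section \ref{rates} treats high coverage and missed links, and Section \ref{conclusion} concludes. The theorems are proved in the appendices.

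\section{Basic Setup}\label{setup}

Each unit of a finite population $\U$ has a fixed covariate vector $\bx_i\in\mathbb R^p$, with first component $1$, and a fixed outcome $y_i\in[-1,1]$. The target is the population mean $\mu_y$. No population totals are available, including the size $|\U|$.

Membership of the non-probability sample $B$ is indicated by $\delta_i$, with
\[
\pi_i^B=P(\delta_i=1)=\frac1{1+r_i(\bt)},\qquad r_i(\bt)=\exp(-\bx_i^T\bt),\qquad \gamma_i=1-\pi_i^B .
\]
Membership of the reference sample $A$ is indicated by $I_i$, with known inclusion probability $\pi_i^A$ and weight $d_i^A=1/\pi_i^A$.

Let $e_i^A$ and $e_i^B$ be the identifiers that would be recorded for unit $i$ in the two files. The analyst sees the unordered lists
\[
\{(\bx_i,d_i^A,e_i^A):i\in A\}\qquad\text{and}\qquad\{(\bx_i,y_i,e_i^B):i\in B\}.
\]
A fixed comparison rule declares whether one identifier agrees with another, written $e\sim e'$. The rule need not be transitive, so a threshold on a string distance is allowed. Records with different covariates are never declared to agree. Two distinct units are \emph{confusable} if an identifier of one agrees with an identifier of the other with positive probability. We use the following assumptions.
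\begin{itemize}
\item[\textbf{A1}] \textit{Independence}: The indicators $\delta_i$, the indicators $I_i$ and the pairs $(e_i^A,e_i^B)$, $i\in\U$, are mutually independent.
\item[\textbf{A2}] \textit{Common recording law}: For each $i$, $e_i^A$ and $e_i^B$ have the same distribution.
\item[\textbf{A3}] \textit{Bounded ambiguity}: Each unit is confusable with at most $K-1$ others.
\item[\textbf{A4}] \textit{No missed links}: $e_i^A\sim e_i^B$ with probability one.
\end{itemize}
The distribution in \textbf{A2} is unknown and may differ from unit to unit. Identifiers that are error-free but not unique, compared by equality, satisfy \textbf{A2} and \textbf{A4} automatically. Known overlap is the case $K=1$. Assumption \textbf{A4} is dropped in Section \ref{rates}.

For every $i\in\U$, define
\[
b_i=\#\{k\in B: e_i^A\sim e_k^B\},\qquad c_i=\#\{k\in B\setminus\{i\}: e_i^B\sim e_k^B\}.
\]
For $i\in A$, the number of candidates $b_i$ is observed. For $i\in B$, the count $c_i$ is observed by comparing $B$ with itself.

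\section{Partially Overlap-Excluded Propensity Score Estimation}\label{poe}

Given an estimate $\hat\bt$, we use the Inverse Probability Weighted (IPW) estimator
\begin{equation}\label{eq:ipw}
\hat\mu=\frac1{\hat N}\sum_{i\in B}\{1+r_i(\hat\bt)\}y_i,\qquad \hat N=\sum_{i\in B}\{1+r_i(\hat\bt)\},
\end{equation}
with $\hat\mu=0$ whenever this is undefined. For a function $\bh$ with values in $\mathbb R^p$, consider the estimating function
\begin{equation}\label{eq:score}
S_{\bh}(\bt)=\sum_{i\in A}d_i^A\bh(\bx_i,b_i)-\sum_{i\in B}\bigl\{\bh(\bx_i,c_i+1)+r_i(\bt)\bh(\bx_i,c_i)\bigr\}.
\end{equation}

\begin{lemma}\label{lem:id}
Under \textbf{A1}, \textbf{A2} and \textbf{A4}, the contribution of each unit to $S_{\bh}$ has mean zero at the true $\bt$.
\end{lemma}
\begin{proof}
Let $c_i'=\#\{k\in B\setminus\{i\}:e_i^A\sim e_k^B\}$, so that $b_i=c_i'+\delta_i$. By \textbf{A1} and \textbf{A2}, $c_i'$ and $c_i$ have the same law and are independent of $(\delta_i,I_i)$. The expected contribution of unit $i$ to either sum is therefore $E\{\pi_i^B\bh(\bx_i,c_i+1)+\gamma_i\bh(\bx_i,c_i)\}$.
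\end{proof}

\begin{remark}
Shifting a count by one to eliminate an unknown mixing distribution is the device of Good (1953) and Robbins (1956). Skinner and Elliot (2002) use it under Bernoulli sampling to estimate the probability that a unique match is correct.
\end{remark}

Table \ref{tab:family} shows that the scores of several existing methods are, up to sign, of the form (\ref{eq:score}). The OE-EM row describes the fixed points of that algorithm. It is obtained by substituting $\pi_i^B$ for $\delta_i$ in the reference-sample part of the OE score.

\begin{table}[ht]
\centering
\caption{Existing methods as choices of $\bh$}\label{tab:family}
\begin{tabular}{lcc}
\hline
Method & Needs $K=1$? & $\bh(\bx,b)$\\
\hline
OE & Yes & $(1-b)\pi^B\bx$\\
KW & Yes & $(\pi^B-b)\bx$\\
SL & Yes & $(1-b)\pi^A\pi^B\bx/(\pi^A+\pi^B-\pi^A\pi^B)$\\
CLW & No & $\pi^B\bx$\\
OE-EM & No & $\pi^B(1-\pi^B)\bx$\\
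\hline
\end{tabular}
\end{table}

For the rest of this section the covariates are categorical. This is the main case in which ambiguity arises, since an error-free covariate with distinct values would itself identify the overlap. Let $\U_g$ be the group with covariate value $\bx_g$, and let $A_g$ and $B_g$ be its sampled parts. We take $\pi_i^A$ to be constant within groups, and write $\pi_g=1-\gamma_g$ for the participation probability. Put
\[
Q_g(b)=\frac1{|\U_g|}\sum_{i\in\U_g}P(c_i=b),\qquad P_g(b)=\gamma_gQ_g(b)+\pi_gQ_g(b-1).
\]
For a unit drawn at random from the group, $Q_g$ is the law of the number of false candidates and $P_g$ is the law of the total number. Given $b$ candidates, the unit lies outside $B$ with probability
\[
w_g(b)=\gamma_gQ_g(b)/P_g(b).
\]
Here and below $0/0=0$. The POE method estimates this probability and keeps that fraction of each reference unit.

\textit{Step 1:} Count $B_{gb}=\#\{i\in B_g:c_i=b\}$, and compute the pilot odds $\tilde r_g=\max\{0,\ |B_g|^{-1}\sum_{i\in A_g}d_i^A-1\}$.

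\textit{Step 2:} Set $\hat w_g(b)=\tilde r_gB_{gb}/(\tilde r_gB_{gb}+B_{g,b-1})$, and write $\hat w_i=\hat w_g$ for $i\in\U_g$.

\textit{Step 3:} Obtain $\hat\bt$ by maximising
\begin{equation}\label{eq:poe}
l_{POE}(\bt)=\sum_{i\in B}\pi_i^A\bigl\{\hat w_i(c_i+1)\bx_i^T\bt-\hat w_i(c_i)r_i(\bt)\bigr\}-\sum_{i\in A}\hat w_i(b_i)\bx_i^T\bt .
\end{equation}

This function is concave, with gradient $-S_{\bh}$ for $\bh=\pi^A\hat w\bx$. The procedure does not use $K$ and never chooses between candidates.

\subsection{Consistency and variance of the POE IPW estimator}

For a distribution $Q$ on the non-negative integers and $0<\gamma<1$, define
\begin{equation}\label{eq:lambda}
\lambda(Q,\gamma)=\Bigl[\sum_{b\ge0}\frac{Q(b)^2}{\gamma Q(b)+(1-\gamma)Q(b-1)}\Bigr]^{-1}.
\end{equation}
The sum is at most $1/\gamma$, and is at least $1$ by the Cauchy--Schwarz inequality. Hence $\gamma\le\lambda\le1$. With no false candidates, $\lambda=\gamma$.

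We consider a sequence of populations satisfying conditions \textbf{C1} and \textbf{C2} of Appendix \ref{app:reg}. In these, $\pi_i^A=ft_g$ with $f\to0$, and $n\sim f|\U|\to\infty$. The group shares tend to $\alpha_g$, the group means of $y$ tend to $m_g$, and $m=\sum_g\alpha_gm_g$. In limit statements, $\pi_g,\gamma_g,Q_g,P_g$ and $w_g$ refer to the limiting model.

\begin{theorem}\label{thm:clt}
Suppose that \textbf{A1} to \textbf{A4}, \textbf{C1} and \textbf{C2} hold. Let $\lambda_g=\lambda(Q_g,\gamma_g)$ and
\[
\bH=\sum_g\alpha_gt_g\frac{\gamma_g^2}{\lambda_g}\bx_g\bx_g^T,\qquad \bv=\sum_g\alpha_g\gamma_g(m_g-m)\bx_g,\qquad V=\bv^T\bH^{-1}\bv .
\]
With probability tending to one, (\ref{eq:poe}) has a unique maximiser. It satisfies
\[
\sqrt n(\hat\bt-\bt)\overset d\to N(\boldsymbol0,\bH^{-1}),\qquad \sqrt n(\hat\mu-\mu_y)\overset d\to N(0,V).
\]
Further, $n\hat\bv^T\hat\bH^{-1}\hat\bv\overset p\to V$, where
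\[
\hat\bH=\sum_{i\in A}\hat w_i(b_i)^2\bx_i\bx_i^T,\qquad \hat\bv=\frac1{\hat N}\sum_{i\in B}r_i(\hat\bt)(y_i-\hat\mu)\bx_i .
\]
\end{theorem}

The proof is in Appendix \ref{app:clt}.

\subsection{Comparison of variance against alternative methods}

The comparison is clearest in the homogeneous group model, where the $\bx_g$ are linearly independent. Then
\begin{equation}\label{eq:hom}
V=\sum_g\frac{\alpha_g}{t_g}\,\lambda_g\,(m_g-m)^2 .
\end{equation}
In this model the CLW and OE-EM equations have the same solution. Both estimate $|\U_g|$ by $\sum_{A_g}d_i^A$, which gives (\ref{eq:hom}) with $\lambda_g=1$. With known overlap, OE uses $|B_g|+\sum_{A_g\setminus B}d_i^A$, which gives $\lambda_g=\gamma_g$. Thus (\ref{eq:lambda}) extends the variance factor of Ang et al.\ (2026), and in this model OE-EM recovers none of the gain from linkage.

The next result compares POE with all estimators, in the general logistic model.

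\begin{theorem}\label{thm:lam}
Take a sequence of populations as in Theorem \ref{thm:clt}, and let $L>0$. Let $\tilde\mu$ be any sequence of estimators computed from the two files, which may also depend on $K$ and on the limits in \textbf{C2}. There is a sequence of populations satisfying the same assumptions, with the same $K$, design and limits, along which
\[
\liminf E\min\{n(\tilde\mu-\mu_y)^2,L\}\ \ge\ E\min\{VZ^2,L\},\qquad Z\sim N(0,1).
\]
Its identifiers can be taken to be error-free labels in $[0,1]$, compared by equality.
\end{theorem}

By Theorem \ref{thm:clt}, POE attains this bound along every such sequence. The best variance that can be guaranteed therefore depends on the identifiers only through the laws $Q_g$, and nothing is lost by having to estimate those laws. The proof is in Appendix \ref{app:lam}.

We now ask how large $\lambda$ can be. Given the identifiers, $c_i$ is binomial with at most $K-1$ trials. The possible laws $Q$ are thus mixtures of $\Bin(k-1,1-\gamma)$ over $1\le k\le K$, and every such mixture arises in the limit from error-free identifiers. Let $\lambda_K(\gamma)$ be the supremum of $\lambda(Q,\gamma)$ over these mixtures. Finding it is a least favourable information problem in the sense of Huber (1964). Since $V$ is non-decreasing in each $\lambda_g$, its worst value is obtained by setting $\lambda_g=\lambda_K(\gamma_g)$.

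\begin{theorem}\label{thm:root}
Let $0<\gamma<1$.
\begin{itemize}
\item[(a)] For every $Q$, $\ \lambda(Q,\gamma)\le 2\big/\sum_bQ(b)\gamma^{-2^{-b}}$.
\item[(b)] For every $K\ge1$, $\ \frac15\gamma^{2^{1-K}}\le\lambda_K(\gamma)\le2\gamma^{2^{1-K}}$.
\item[(c)] $\lambda_1(\gamma)=\gamma$, and $\lambda_K(\gamma)\to1$ as $K\to\infty$. For $\gamma\le1/2$,
\[
\lambda_2(\gamma)=\frac{\gamma}{1-(1+s)^{-2}},\qquad s=\sqrt{\gamma/(1-\gamma)} .
\]
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{app:root}. Table \ref{tab:lambda} gives some values.

\begin{table}[ht]
\centering
\caption{Variance factors in (\ref{eq:hom})}\label{tab:lambda}
\begin{tabular}{llccc}
\hline
Method & Identifiers & $\gamma=0.3$ & $\gamma=0.1$ & $\gamma=0.01$\\
\hline
OE, POE & Unique & 0.300 & 0.100 & 0.010\\
POE & Each shared by exactly two units & 0.462 & 0.182 & 0.020\\
POE & Worst case with $K=2$ & 0.473 & 0.229 & 0.057\\
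CLW, OE-EM & Not used & 1 & 1 & 1\\
\hline
\end{tabular}
\end{table}

\begin{remark}
The square roots are caused by uneven ambiguity. If every identifier is shared by exactly $k$ units, then $\lambda=k\gamma/(k\gamma+1-\gamma)$, which is still of order $\gamma$. Suppose instead that most units come in pairs, while a share $q\ge\gamma$ have unique identifiers. Records with no candidate are certainly non-participants, and contribute about $q/\gamma$ to $1/\lambda$. Paired non-participants usually have one candidate and look like unique participants, so they contribute about $1/q$. The total is smallest when $q$ is of order $\sqrt\gamma$.
\end{remark}

\section{POE estimation when coverage is high and links may be missed}\label{rates}

Linkage is most valuable when $\gamma$ is small, and limits taken at fixed $\gamma$ may then be misleading. A few missed links may also matter, because they resemble non-participants. This section gives bounds that are uniform in both quantities. The covariates need no longer be categorical.

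Fix $p\ge2$, $K\ge1$ and $\Lambda\ge1$. Let $N$ be a positive integer, $0<\gamma\le1/2$, $0\le\eta\le1$, $0<f\le1$ and $n=fN$. Let $\mathcal P$ be the class of populations, together with their parameters, identifier laws and comparison rules, that satisfy \textbf{A1} to \textbf{A3} with $\pi_i^A=f$ and the following conditions:
\begin{itemize}
\item[(i)] $N/2\le|\U|\le2N$, $\|\bx_i\|\le\Lambda$, and the eigenvalues of $|\U|^{-1}\sum_{\U}\bx_i\bx_i^T$ are at least $1/\Lambda$;
\item[(ii)] $\bt$ lies in the closed ball $\Theta$ of radius $\Lambda$ about $\bt_\gamma=(\log\{(1-\gamma)/\gamma\},0,\ldots,0)^T$;
\item[(iii)] $\sum_{\U}P(e_i^A\not\sim e_i^B)\le\eta N$.
\end{itemize}
By (i) and (ii), every $\gamma_i$ is of order $\gamma$. Condition (iii) replaces \textbf{A4}, and allows the missed links to be concentrated on any units. Estimators may depend on the constants defining $\mathcal P$.

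Put
\[
\kappa=2^{1-K},\qquad \tau=\min\bigl[1,\max\{\gamma,(\eta\sqrt n)^{2/(2-\kappa)}\}\bigr],\qquad \phi(b)=\tau^{-2^{-b}} .
\]
The rate (\ref{eq:rate}) is then $\rho=\min\{\gamma,(\tau^\kappa/n)^{1/2}\}$. Replace $\hat w_i$ in (\ref{eq:poe}) by the fixed scores $\phi$, maximise over $\Theta$, and call the resulting IPW estimator $\hat\mu_\phi$. Each score is the square root of the one before. Increasing $\tau$ flattens the scores, which protects against missed links.

\begin{theorem}\label{thm:rate}
Suppose that $\gamma n\ge1$. There are constants $c,C>0$, depending only on $p$, $K$ and $\Lambda$, for which the following hold.
\begin{itemize}
\item[(a)] $\sup_{\mathcal P}E|\hat\mu_\phi-\mu_y|\le C\rho$.
\item[(b)] If $f\le\gamma/\sqrt\tau$, and $\Lambda$ and $N$ exceed constants depending only on $p$ and $K$, then every estimator $\tilde\mu$ has $\sup_{\mathcal P}E|\tilde\mu-\mu_y|\ge c\rho$.
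\end{itemize}
\end{theorem}

The proof is in Appendices \ref{app:upper} and \ref{app:lower}. The condition on $f$ holds whenever $f\le\gamma$, and for $\eta=0$ it is $f\le\sqrt\gamma$.

\begin{remark}
The unweighted mean of $B$ has worst-case error of order $\gamma$. Under the conditions of (b) with $\eta=0$, this order can be improved exactly when $\gamma\gg n^{-1/(2-2^{1-K})}$. For $K=1,2,3,\ldots$ the thresholds are $n^{-1},n^{-2/3},n^{-4/7},\ldots$, tending to $n^{-1/2}$. The same exponents occur in the batched bandit problem of Perchet et al.\ (2016).
\end{remark}

\begin{remark}
Ambiguity amplifies the effect of missed links. Their term in (\ref{eq:rate}) is $\eta$ for $K=1$, but $(\eta/n)^{1/3}$ for $K=2$. Once $\eta\ge n^{-1/2}$, the scores are constant. Under the conditions of (b), it is then rate-optimal to ignore the identifiers, whatever the value of $K$.
\end{remark}

\section{Concluding Remarks}\label{conclusion}

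Excluding the overlap does not require it to be identified. In the setting of Section \ref{poe}, candidate counts and a comparison of the non-probability sample with itself give the smallest asymptotic variance that can be guaranteed. The gain can be large. Its worst-case value nevertheless disappears quickly with ambiguity: by Theorem \ref{thm:root}, about $\log_2\log(1/\gamma)$ candidates reduce it to a constant factor.

Our results have several limits. The exact constants are proved for categorical covariates and a vanishing sampling fraction, and the lower bound on the rate also restricts that fraction. With larger fractions, agreements within $A$ carry further information, and we have not determined its value. We have not treated known population totals or non-Poisson designs. Assumption \textbf{A2} may fail when one file has much cleaner identifiers than the other. Finally, the comparisons here are theoretical, and the behaviour of POE in small groups remains to be studied empirically.

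\section*{Appendices}
\setcounter{section}{1}\setcounter{subsection}{0}\setcounter{equation}{0}
\renewcommand\thesection{\Alph{section}}

\subsection{Regularity Conditions and a Variance Bound}\label{app:reg}

Theorems \ref{thm:clt} and \ref{thm:lam} use the following conditions.
\begin{itemize}
\item[\textbf{C1}] $K$ is fixed, and the covariates take finitely many fixed values $\bx_g$ which span $\mathbb R^p$. In group $g$, $\pi_i^A=ft_g$ with $t_g>0$ fixed. The sequences $f$ and $n$ satisfy $f\to0$, $n\to\infty$ and $f|\U|/n\to1$.
\item[\textbf{C2}] $|\U_g|/|\U|\to\alpha_g>0$, the mean of $y$ in $\U_g$ tends to $m_g$, $\bt\to\bt_0\in\mathbb R^p$, and each $Q_g$ converges.
\end{itemize}

Suppose that each random vector $X_i$ depends only on the variables of unit $i$ and of the units confusable with it. Under \textbf{A1} and \textbf{A3}, $X_i$ is independent of $X_k$ for all but at most $K^2$ indices $k$. Bounding each remaining covariance by the average of the two second moments gives
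\begin{equation}\label{eq:local}
E\Bigl\|\sum_{i\in\U}(X_i-EX_i)\Bigr\|^2\le K^2\sum_{i\in\U}E\|X_i\|^2 .
\end{equation}

\subsection{Consistency and Variance Derivations for POE Propensities}\label{app:clt}

We prove Theorem \ref{thm:clt}. For $0\le b\le K$, let $U_{gb}$ and $A_{gb}$ count the units with $b_i=b$ in $\U_g$ and in $A_g$. By (\ref{eq:local}),
\[
U_{gb}/|\U_g|\overset p\to P_g(b),\qquad B_{gb}/|\U_g|\overset p\to\pi_gQ_g(b).
\]
Also $\tilde r_g\overset p\to\gamma_g/\pi_g$. Hence $\hat w_g(b)\overset p\to w_g(b)$ whenever $P_g(b)>0$, and $0\le\hat w_g(b)\le1$ in all cases.

At the true parameter, minus the gradient of (\ref{eq:poe}) is $S=\sum_{g,b}\hat w_g(b)Z_{gb}\bx_g$, where
\[
Z_{gb}=(A_{gb}-ft_gU_{gb})+ft_g\{U_{gb}-B_{g,b-1}-r_g(\bt)B_{gb}\}.
\]
The expression in braces has mean zero by Lemma \ref{lem:id}, and variance $O(|\U|)$ by (\ref{eq:local}). The second term is therefore $O_p(\sqrt{nf})=o_p(\sqrt n)$. Given $B$ and the identifiers, the $A_{gb}$ are independent $\Bin(U_{gb},ft_g)$ variables. It follows that the $Z_{gb}/\sqrt n$ converge jointly to independent $N(0,\alpha_gt_gP_g(b))$ variables. Terms with $P_g(b)=0$ vanish in the limit. Since
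\begin{equation}\label{eq:w2}
\sum_bw_g(b)^2P_g(b)=\gamma_g\sum_bw_g(b)Q_g(b)=\gamma_g^2/\lambda_g,
\end{equation}
we obtain $S/\sqrt n\overset d\to N(\boldsymbol0,\bH)$.

Minus the Hessian of (\ref{eq:poe}) at $\bt'$ is $\sum_{g,b}ft_gr_g(\bt')\hat w_g(b)B_{gb}\bx_g\bx_g^T$. After division by $n$, this tends to $\bH$ in probability by (\ref{eq:w2}), uniformly over any shrinking neighbourhood of $\bt_0$. Thus, for fixed $\bu$,
\[
l_{POE}(\bt+\bu/\sqrt n)-l_{POE}(\bt)=-\bu^TS/\sqrt n-\tfrac12\bu^T\bH\bu+o_p(1).
\]
The matrix $\bH$ is positive definite, and $l_{POE}$ is strictly concave with probability tending to one. A concave process with such an expansion has its maximiser within $o_p(1)$ of that of the quadratic (Hjort and Pollard 1993). Therefore $\sqrt n(\hat\bt-\bt)=-\bH^{-1}S/\sqrt n+o_p(1)$.

Evaluated at the true $\bt$, the estimator (\ref{eq:ipw}) has error $O_p(|\U|^{-1/2})=o_p(n^{-1/2})$. Its gradient in $\hat\bt$ is $-\hat\bv$, which tends in probability to $-\bv$ uniformly over shrinking neighbourhoods of $\bt_0$. The limit law of $\hat\mu$ follows from the mean value theorem. Finally, $A_{gb}/n\overset p\to\alpha_gt_gP_g(b)$, so $\hat\bH/n\overset p\to\bH$ by (\ref{eq:w2}). \qed

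\subsection{The Asymptotic Lower Bound}\label{app:lam}

Both lower bounds use random populations in which the number of non-participants changes while the law of $B$ stays the same.

\textit{Construction of one group.} Fix $\pi=1-\gamma\in(0,1)$, a probability vector $(q_1,\ldots,q_K)$, a scale $N'$ and a number $\zeta\in[1/2,1]$. For each $k$, create a Poisson number of cells of $k$ units, with mean $N'q_k/k$. Give each cell an independent uniform label in $[0,1]$, which is the error-free identifier of its units. Retain each unit independently with probability $\pi+\zeta\gamma$. The retained units form the group, and participate with probability $\pi/(\pi+\zeta\gamma)$. Their odds of non-participation are $\zeta\gamma/\pi$. Almost every realised group satisfies \textbf{A1} to \textbf{A4}.

Let the sampling fraction be $f'\le3/4$. For $(a,b)\ne(0,0)$, let $X_{ab}$ count the labels that appear $a$ times in $A$ and $b$ times in $B$. A created unit enters $B$ with probability $\pi$. Given that it does not, it enters $A$ with probability $f'\zeta$. Averaging over the construction, the $X_{ab}$ are therefore independent Poisson variables with means
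\begin{equation}\label{eq:means}
\begin{split}
M_{ab}(\zeta)&=N'\sum_{k\ge\max(b,1)}\frac{q_k}{k}\,\beta_k(b)\,p_{kab}(\zeta),\\
p_{kab}(\zeta)&=P\{\Bin(b,f')+\Bin(k-b,f'\zeta)=a\}.
\end{split}
\end{equation}
Here $\beta_k$ is the $\Bin(k,\pi)$ mass function, and the two binomials are independent. If $y$ is constant in the group, the $X_{ab}$ are sufficient for $\zeta$.

Expanding the convolution shows that, with constants depending only on $K$, and with dots denoting derivatives in $\zeta$,
\begin{equation}\label{eq:pk}
p_{kab}\asymp (f')^a\quad(a\le k),\qquad |\dot p_{kab}|\lesssim (f')^{\max(a,1)},\qquad \dot p_{bab}=0 .
\end{equation}
Indeed, each term of the convolution is of order $(f')^a$. The term with $j$ successes in the second binomial has logarithmic derivative $j/\zeta-(k-b-j)f'/(1-f'\zeta)$. For $a>k$, $p_{kab}$ is identically zero.

\textit{Proof of Theorem \ref{thm:lam}.} Write the limit $Q_g$ as $\sum_kq_{gk}\Bin(k-1,\pi_g)$. Let $\bu$ lie in the cone $\mathcal C=\{\bu:\bx_g^T\bu\ge0\text{ for all }g\}$. Construct the groups independently, with
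\[
\pi=\pi_g,\quad q_k=q_{gk},\quad N'=\alpha_gn/f,\quad f'=ft_g,\quad \zeta_g=\exp(-\bx_g^T\bu/\sqrt n),\quad y_i=m_g .
\]
The logistic model holds with $\bt=\bt_0+\bu/\sqrt n$. The limits in \textbf{C1} and \textbf{C2} hold in probability, by the law of large numbers. Since $|\U_g|=N'(\pi_g+\zeta_g\gamma_g)\{1+O_p(\sqrt{f/n})\}$,
\begin{equation}\label{eq:target}
\mu_y=m-\bv^T\bu/\sqrt n+o_p(n^{-1/2}).
\end{equation}

For a type $(g,a,b)$ with positive mean, put $M=M_{gab}(1)$ and $\epsilon=M_{gab}(\zeta_g)/M-1$. By (\ref{eq:pk}), $M=O(nf^{a-1})$ and $\epsilon=O(n^{-1/2})$, with $\epsilon=O(fn^{-1/2})$ when $a=0$. Hence $M\epsilon^2=O(f)$ unless $a=1$. For $a=1$, use $b\beta_k(b)=k\pi\beta_{k-1}(b-1)$ and $(k-b)\beta_k(b)=k\gamma\beta_{k-1}(b)$ to obtain
\[
M_{g1b}(\zeta)=n\alpha_gt_g\{\pi_gQ_g(b-1)+\zeta\gamma_gQ_g(b)\}+O(nf).
\]
The derivative of the remainder is also $O(nf)$. This type has positive mean exactly when $P_g(b)>0$, and then $\sqrt n\,\epsilon\to-w_g(b)\bx_g^T\bu$.

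The log-likelihood ratio of $\bu$ against $\boldsymbol0$ is the finite sum $\sum\{X\log(1+\epsilon)-M\epsilon\}$. Under $\bu=\boldsymbol0$ it equals
\[
\sum\{\epsilon(X-M)-\tfrac12M\epsilon^2\}+o_p(1)=\bu^TW_n-\tfrac12\bu^T\bH\bu+o_p(1),
\]
where, by (\ref{eq:w2}),
\[
W_n=-n^{-1/2}\sum_{g,b}w_g(b)\{X_{g1b}-M_{g1b}(1)\}\bx_g\overset d\to N(\boldsymbol0,\bH).
\]
The experiments thus converge to the Gaussian shift $N(\bu,\bH^{-1})$, $\bu\in\mathcal C$.

We use the H\'ajek--Le Cam theorem in the following form (van der Vaart 1998, Chapters 8 and 9). For estimating $\bv^T\bu$ under the loss $\min(z^2,L)$, the limit inferior of the maximum risk over a finite set $F$ is at least the minimax risk over $F$ in the Gaussian shift. The supremum of the latter over finite $F\subset\mathbb R^p$ is $E\min(VZ^2,L)$.

The Gaussian risk is unchanged by translating $F$. Because the model has an intercept, $\mathcal C$ contains a translate of every finite set. The remainder in (\ref{eq:target}) has no effect, since the loss is bounded and uniformly continuous. Boundedness also lets us discard realised populations that are not within $\varepsilon$ of the limits in \textbf{C1} and \textbf{C2}. So, for each $\varepsilon>0$ and all sufficiently late terms of the sequence, some fixed population within $\varepsilon$ of those limits has risk at least $E\min(VZ^2,L)-\varepsilon$. Letting $\varepsilon$ decrease slowly enough gives the required sequence. \qed

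\subsection{The Worst-Case Variance Factor}\label{app:root}

We prove Theorem \ref{thm:root}. Write $\pi=1-\gamma$, $P(b)=\gamma Q(b)+\pi Q(b-1)$ and $J=1/\lambda=\sum_bQ(b)^2/P(b)$.

(a) Let $\phi(b)=\gamma^{-2^{-b}}$. Then $\phi(b+1)^2=\phi(b)$ and $\gamma\phi(b)\le1$, so
\[
\sum_b\phi(b)^2P(b)=\sum_bQ(b)\{\gamma\phi(b)^2+\pi\phi(b+1)^2\}\le2\sum_b\phi(b)Q(b).
\]
The Cauchy--Schwarz inequality gives $(\sum\phi Q)^2\le J\sum\phi^2P$. Hence $J\ge\frac12\sum\phi Q$.

(b) The upper bound follows from (a), because $Q$ is supported on $\{0,\ldots,K-1\}$. The lower bound is immediate for $K=1$. For $K\ge2$, let $Q=\sum_kq_k\beta_{k-1}$, so that $P=\sum_kq_k\beta_k$. As $\beta_1\ge\gamma\beta_0$,
\[
P\ge\tfrac12\gamma q_1\beta_0+\tfrac12q_1\beta_1+\sum_{k=3}^Kq_{k-1}\beta_{k-1}.
\]
Apply the inequality $(\sum u_k)^2/\sum v_k\le\sum u_k^2/v_k$ at each $b$, and sum over $b$. This gives
\[
J\le\frac{2q_1}\gamma+\frac{2q_2^2}{q_1}+\sum_{k=3}^K\frac{q_k^2}{q_{k-1}} .
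\]
Choose $q_k=2^{k-1}\gamma^{2^{1-k}}/D$, where $D\ge2^{K-1}\gamma^{2^{1-K}}$ is the normalising constant. Then $q_1/\gamma=1/D$ and $q_k^2/q_{k-1}=2^k/D$. Therefore $J\le(2^{K+1}+2)/D\le5\gamma^{-2^{1-K}}$.

(c) If $Q=\beta_{k-1}$, then $P=\beta_k$ and $Q(b)/P(b)=(k-b)/(k\gamma)$. So $J=1+\pi/(k\gamma)$. Taking $k=K$ proves the first two claims.

For $K=2$, the inequality $\sum_b\{\gamma Q(b)-w(b)P(b)\}^2/P(b)\ge0$ gives, for any function $w$,
\[
\gamma J\ge\sum_bQ(b)\{2w(b)-w(b)^2-w(b+1)^2/s^2\}.
\]
With $w(0)=1$, $w(1)=s/(1+s)$ and $w(2)=0$, the expression in braces equals $1-(1+s)^{-2}$ for both $b=0$ and $b=1$. Equality holds when $Q(0)=s/(1+s)$ and $Q(1)=1/(1+s)$, since then $w=\gamma Q/P$. This $Q$ is a mixture of $\beta_0$ and $\beta_1$ when $Q(1)\le\pi=1/(1+s^2)$, that is, when $\gamma\le1/2$. \qed

\subsection{The Finite-Sample Upper Bound}\label{app:upper}

We prove Theorem \ref{thm:rate}(a). Implied constants depend only on $p$, $K$ and $\Lambda$. Throughout $\Theta$ we have $r_i\asymp\gamma$ and $\pi_i^B\asymp1$. The scores satisfy
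\begin{equation}\label{eq:phi}
\phi(b+1)^2=\phi(b),\qquad 1\le\phi(b)\le1/\tau\le1/\gamma,\qquad \phi(c_i)\ge\tau^{-\kappa}.
\end{equation}
Let $S$ be (\ref{eq:score}) at the true $\bt$ with $\bh=\phi(b)\bx$, and put
\[
\bG=\sum_{i\in\U}E\{\phi(c_i)\}\bx_i\bx_i^T,\qquad \hat\bG=\sum_{i\in B}\phi(c_i)\bx_i\bx_i^T,\qquad \bD=\hat\bt-\bt .
\]
Then $\|\bG^{-1}\|\lesssim\tau^\kappa/N$ and $\|\bD\|\le2\Lambda$. Also $E\hat\bG\gtrsim\bG$ as quadratic forms, because $\delta_i$ is independent of $c_i$.

After division by $-f$, the objective has gradient $S$ at $\bt$. Its Hessian is at least a constant times $\gamma\hat\bG$ throughout $\Theta$. Comparing its values at $\hat\bt$ and $\bt$ gives $\gamma\bD^T\hat\bG\bD\lesssim|S^T\bD|$. Consequently
\[
\gamma\|\bG^{1/2}\bD\|^2\lesssim|S^T\bD|+\gamma|\bD^T(\hat\bG-E\hat\bG)\bD|,
\]
and, with $\|\cdot\|_F$ the Frobenius norm,
\begin{equation}\label{eq:basic}
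\gamma\|\bG^{1/2}\bD\|\lesssim\|\bG^{-1/2}S\|+\gamma\|\bG^{-1/2}(\hat\bG-E\hat\bG)\|_F .
\end{equation}
Note that $\sum_iE\{\phi(c_i)\}\bx_i^T\bG^{-1}\bx_i=p$. By (\ref{eq:local}) and (\ref{eq:phi}), the last term of (\ref{eq:basic}) has second moment $\lesssim\gamma^2/\tau\le1$.

Write $S=\sum_iX_i\bx_i+S'$, where
\[
X_i=f^{-1}I_i\phi(c_i'+\delta_i)-\delta_i\{\phi(c_i+1)+r_i\phi(c_i)\}.
\]
As in Lemma \ref{lem:id}, $EX_i=0$. By (\ref{eq:phi}),
\[
EX_i^2\lesssim f^{-1}E\{\phi(c_i+1)^2+\gamma\phi(c_i)^2\}\lesssim f^{-1}E\phi(c_i).
\]
Hence (\ref{eq:local}) gives $E\|\bG^{-1/2}\sum_iX_i\bx_i\|^2\lesssim1/f$. The remainder $S'$ comes only from missed links, since otherwise $b_i=c_i'+\delta_i$. A missed link changes a score by at most $1/\tau-1$, so $E\|S'\|\lesssim\eta N(1/\tau-1)$. Substituting in (\ref{eq:basic}),
\[
\gamma E\|\bD\|\lesssim(\tau^\kappa/n)^{1/2}+\eta\tau^\kappa(1/\tau-1).
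\]
The last term vanishes if $\tau=1$. If $\tau<1$, then $\eta\sqrt n\le\tau^{1-\kappa/2}$, so it is at most the first term. Together with $\|\bD\|\le2\Lambda$, this gives $\gamma E\|\bD\|\lesssim\rho$.

For any fixed $z_i\in[-1,1]$,
\[
E\Bigl|\sum_{B}\{1+r_i(\hat\bt)\}z_i-\sum_{\U}z_i\Bigr|\lesssim N\gamma E\|\bD\|+E\Bigl|\sum_\U(\delta_i/\pi_i^B-1)z_i\Bigr|\lesssim N\rho+\sqrt{\gamma N}.
\]
Since $\gamma n\ge1$ and $\tau^\kappa\ge\gamma$, we have $\rho\ge\sqrt{\gamma/n}\ge\sqrt{\gamma/N}$. Finally, $|\hat\mu_\phi|\le1$, so $|\U|\,|\hat\mu_\phi-\mu_y|$ is at most the sum of the absolute errors for $z_i=y_i$ and $z_i=1$. \qed

\subsection{The Finite-Sample Lower Bound}\label{app:lower}

We prove Theorem \ref{thm:rate}(b). Let $R=\sup_{\mathcal P}E|\tilde\mu-\mu_y|$. Let $\boldsymbol e_1,\ldots,\boldsymbol e_p$ be the standard basis. All covariates below are taken from the $p$ independent vectors $\boldsymbol e_1,\boldsymbol e_1+\boldsymbol e_2,\ldots,\boldsymbol e_1+\boldsymbol e_p$.

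\textit{Step 1: a preliminary bound.} Take $N$ units spread evenly over these vectors, with unique error-free identifiers and $\bt=\bt_\gamma$. Let the $y_i$ be independent random signs. Given the data, $T=\sum_{\U\setminus B}y_i$ is symmetric, so $NR\ge E|T|$. We have $ET^2=\gamma N\ge1$ and $ET^4\le4(\gamma N)^2$. H\"older's inequality gives $E|T|\ge\sqrt{\gamma N}/2$. It therefore suffices to prove
\begin{equation}\label{eq:goal}
\rho\lesssim R+\sqrt{\gamma/N}.
\end{equation}

\textit{Step 2: two hypotheses.} Construct one group as in Appendix \ref{app:lam}, with
\[
\bx=\boldsymbol e_1+\boldsymbol e_2,\quad y=1,\quad \pi=1-\gamma,\quad N'=N/2,\quad f'=f,\quad q_k\propto\tau^{2^{1-k}} .
\]
This is allowed because $f\le\sqrt\gamma<3/4$. The weights satisfy
\begin{equation}\label{eq:q}
q_k\asymp\tau^{2^{1-k}-\kappa},\qquad q_{k+1}^2\lesssim\tau^{-\kappa}q_k,\qquad \gamma q_{k+1}\le q_k ,
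\end{equation}
where the first relation is for $k\le K$ and we set $q_{K+1}=0$. Add $N_0=\lceil N/2\rceil$ fixed units with $y=0$ and unique error-free identifiers, spread evenly over the other covariate vectors. Take $\bt=\bt_\gamma-(\log\zeta)\boldsymbol e_2$, so that the added units carry no information about $\zeta$. We compare $\zeta=1$ with $\zeta=1-t$, where $t=c_0\rho/\gamma$ and $c_0\le1/2$ is a small constant.

If $\tau>\gamma$, we also introduce missed links. Each cell created with one unit receives two independent uniform labels. The identifier $e_i^A$ is one of them, chosen at random. The identifier $e_i^B$ is the other label with probability $\gamma(1-\zeta)/\pi\le1/2$, and otherwise equals $e_i^A$. Assumption \textbf{A2} still holds. The sum in condition (iii) has expectation
\[
\lesssim Nq_1\gamma t\lesssim c_0N\tau^{1-\kappa/2}/\sqrt n\le c_0\eta N,
\]
where the last step uses $\tau>\gamma$.

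Let $N_1$ be the size of the constructed group. By the inequalities of Markov and Chebyshev, for small $c_0$ and large $N$ and $\Lambda$, the following event $\mathcal E$ has probability at least $7/8$ under each hypothesis: $N/4\le N_1\le N$ and the realised population belongs to $\mathcal P$.

\textit{Step 3: the information in the counts.} We bound $\dot M_{ab}^2/M_{ab}$ for $\zeta\in[1/2,1]$, using (\ref{eq:means}), (\ref{eq:pk}), (\ref{eq:q}) and $\beta_k(b)\asymp\gamma^{k-b}$. We first disregard the missed links.

If $a\le b$, then $M_{ab}\gtrsim Nq_bf^a$ and $|\dot M_{ab}|\lesssim N\gamma q_{b+1}f^{\max(a,1)}$. Hence
\[
\dot M_{ab}^2/M_{ab}\lesssim n\gamma^2q_{b+1}^2/q_b\lesssim n\gamma^2\tau^{-\kappa}.
\]
If $a>b$, then $\dot M_{ab}^2/M_{ab}\lesssim M_{ab}\lesssim n\gamma f^{a-1}q_a$. This is again $\lesssim n\gamma^2\tau^{-\kappa}$ in each of three cases:
\begin{itemize}
\item $a\ge3$, because $f^2\le\gamma$;
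\item $a=2$, because $f\sqrt\tau\le\gamma$;
\item $a=1$ and $\tau=\gamma$.
\end{itemize}

There remains the type $(1,0)$ when $\tau>\gamma$, which the missed links are designed to conceal. Let $W$ count the units in $A\cap B$ whose link is missed. It is Poisson with mean $N'q_1f\gamma(1-\zeta)$. Each such unit produces labels of types $(1,0)$ and $(0,1)$ in place of one of type $(1,1)$.

Modify the counts by leaving $W$ out of the count of type $(0,1)$. The modified counts are independent Poisson variables, and the modified $X_{01}$ is independent of $W$ and the other counts. Shifting a Poisson variable of mean $M$ by one changes its law by at most $M^{-1/2}$ in total variation. The modification therefore changes the joint law by at most
\[
EW/\sqrt{M_{01}}\lesssim nq_1\gamma t/\sqrt{Nq_1}\le\sqrt n\,\gamma t\le c_0 .
\]

Only two of the modified means differ from (\ref{eq:means}). One-unit cells now contribute the constant $N'q_1f\gamma$ to $M_{10}$, while larger cells contribute a derivative $\lesssim n\gamma^2q_2$. So $\dot M_{10}^2/M_{10}\lesssim n\gamma^3q_2^2/q_1\lesssim n\gamma^2\tau^{-\kappa}$. We still have $M_{11}\gtrsim nq_1$, and its derivative changes by $O(n\gamma q_1)$. This adds $O(n\gamma^2)$ to the bound for that type.

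In all cases, $\sum_{a,b}\dot M_{ab}^2/M_{ab}\lesssim n\gamma^2\tau^{-\kappa}$. The squared total variation distance between the two Poisson vectors is at most
\[
\sum_{a,b}\Bigl\{\sqrt{M_{ab}(1)}-\sqrt{M_{ab}(1-t)}\Bigr\}^2\le\frac{t^2}4\sup_\zeta\sum_{a,b}\frac{\dot M_{ab}^2}{M_{ab}}\lesssim c_0^2\rho^2n\tau^{-\kappa}\le c_0^2 .
\]
The unmodified counts are sufficient, because the labels are independent and uniform. For small $c_0$, the two laws of the data are thus within $1/4$ in total variation.

\textit{Step 4: conclusion.} On $\mathcal E$, $\mu_y=N_1/(N_0+N_1)\le2/3$. Truncating $\tilde\mu$ to $[0,2/3]$ and inverting this relation estimates $N_1$ with error at most $9N_0|\tilde\mu-\mu_y|$. Subtracting the observed number of participants gives an estimate $\tilde Y$, with the same error, of the number $Y$ of non-participants in the group. Now $EY=\zeta\gamma N/2$ and $\mathrm{Var}(Y)\le K\gamma N/2$. Under either hypothesis,
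\[
E\bigl(1_{\mathcal E}|\tilde Y-EY|\bigr)\lesssim NR+\sqrt{\gamma N}.
\]
The two values of $EY$ differ by $c_0\rho N/2$. By Step 3, the test that chooses the value nearer to $\tilde Y$ has error probabilities summing to at least $3/4$. Under one hypothesis, therefore, $\mathcal E$ occurs together with $|\tilde Y-EY|\ge c_0\rho N/4$ with probability at least $1/4$. This proves (\ref{eq:goal}). \qed

\section*{References}
\begingroup
\small
\setlength{\leftskip}{1.5em}\setlength{\parindent}{-1.5em}\setlength{\parskip}{3pt}

Ang, L., R. Clark, B. Loong, and A. Holmberg. 2026. ``Overlap-Excluded Estimation of Participation Probabilities for Non-Probability Samples.'' arXiv preprint.

Beaumont, J.-F., K. Bosa, A. Brennan, J. Charlebois, and K. Chu. 2024. ``Authors' Response to Comments on `Handling Non-Probability Samples through Inverse Probability Weighting with an Application to Statistics Canada's Crowdsourcing Data'.'' \textit{Survey Methodology} 50 (1).

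Chen, Y., P. Li, and C. Wu. 2020. ``Doubly Robust Inference with Nonprobability Survey Samples.'' \textit{Journal of the American Statistical Association} 115: 2011--2021.

Dasylva, A., A. Goussanou, and C.-O. Nambeu. 2024. ``Models of Linkage Error for Capture-Recapture Estimation without Clerical Reviews.'' \textit{Survey Methodology} 50 (2).

Ding, Y., and S. E. Fienberg. 1994. ``Dual System Estimation of Census Undercount in the Presence of Matching Error.'' \textit{Survey Methodology} 20: 149--158.

Fellegi, I. P., and A. B. Sunter. 1969. ``A Theory for Record Linkage.'' \textit{Journal of the American Statistical Association} 64: 1183--1210.

Ferman, B., and L. Finamor. 2026. ``Randomized Experiments with Ambiguous Record Linkage.'' arXiv:2610.15063.

Good, I. J. 1953. ``The Population Frequencies of Species and the Estimation of Population Parameters.'' \textit{Biometrika} 40: 237--264.

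Hjort, N. L., and D. Pollard. 1993. ``Asymptotics for Minimisers of Convex Processes.'' Research report; arXiv:1107.3806.

Huber, P. J. 1964. ``Robust Estimation of a Location Parameter.'' \textit{Annals of Mathematical Statistics} 35: 73--101.

Johndrow, J. E., K. Lum, and D. B. Dunson. 2018. ``Theoretical Limits of Microclustering for Record Linkage.'' \textit{Biometrika} 105: 431--446.

Kim, J. K., and S.-M. Tam. 2021. ``Data Integration by Combining Big Data and Survey Sample Data for Finite Population Inference.'' \textit{International Statistical Review} 89: 382--401.

Kim, J. K., and Z. Wang. 2019. ``Sampling Techniques for Big Data Analysis.'' \textit{International Statistical Review} 87: S177--S191.

Morikawa, K., and J. K. Kim. 2026. ``Semiparametric Efficient Data Integration Using the Dual-Frame Sampling Framework.'' arXiv:2601.08707.

Perchet, V., P. Rigollet, S. Chassang, and E. Snowberg. 2016. ``Batched Bandit Problems.'' \textit{Annals of Statistics} 44: 660--681.

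Ra\v{c}inskij, V., P. A. Smith, and P. G. M. van der Heijden. 2019. ``Linkage Free Dual System Estimation.'' arXiv preprint.

Robbins, H. 1956. ``An Empirical Bayes Approach to Statistics.'' \textit{Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability} 1: 157--163.

Savitsky, T. D., et al. 2022. ``Methods for Combining Probability and Nonprobability Samples under Unknown Overlaps.'' arXiv:2208.14541.

Skinner, C. J., and M. J. Elliot. 2002. ``A Measure of Disclosure Risk for Microdata.'' \textit{Journal of the Royal Statistical Society, Series B} 64: 855--867.

Tancredi, A., and B. Liseo. 2011. ``A Hierarchical Bayesian Approach to Record Linkage and Population Size Problems.'' \textit{Annals of Applied Statistics} 5: 1553--1585.

van der Vaart, A. W. 1998. \textit{Asymptotic Statistics}. Cambridge University Press.

\endgroup
\end{document}
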